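\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}

\title{The Price of an Invariant: Sharp Leakage Bounds for\\ Private Mechanisms with Plug-In Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Privacy guarantees for model-based statistics are often derived with some quantities held fixed, such as the variance components of a small area model. In practice these are estimated from the confidential data and declared to be invariants. We determine how much information this can cost. Let a statistic of $b\ge1$ bits be computed from $n$ independent binary responses. Plug it into a mechanism that satisfies $\rho$-zero-concentrated differential privacy for every fixed value of the statistic, where $1/n\le\rho\le1$. Separately, the statistic and the mechanism reveal at most $b$ and $\rho n$ nats of mutual information. We show that the worst case for the two together has order $\min\{n,\,b\rho n\}$, so the costs multiply. For $T$ adaptive rounds of the Gaussian mechanism the order is $\min\{n,\,\rho n+b(\rho n)^{1-2^{-T}}\}$. If the queries are sums over respondents, it is $\min\{n,\,\rho n+b\}$ for any number of rounds. All bounds match up to absolute constants. In particular, a suitable invariant of $O(1/\rho)$ bits permits the reconstruction of 99\% of the responses, however large the survey. Our attacks are information-theoretic and take exponential time. For independent random weights with bounded densities and large enough $n$, we show that $O(\rho^{-1}\log^2n)$ digits of the usual sampling variance estimate permit exact reconstruction by a suitably designed mechanism. The Fay-Herriot posterior draw, by contrast, obeys the additive bound when its weights are public and its variance components are rounded.
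\end{abstract}

\section*{Statement of Significance}
Statistical agencies sometimes give a formal privacy guarantee with an exception: a few numbers calculated from the confidential data are used without protection. A few numbers can say little about thousands of people, so the exception seems harmless.

This paper shows that the guarantee alone does not justify that conclusion. A short unprotected statistic can enable a formally private procedure to reveal nearly every response. For independent responses, we determine how short the statistic can be, up to a constant factor. We also identify a large class of procedures for which the intuition is right, including a standard method for small area estimates with rounded variances. Reviewers can use the results to tell which exceptions need a closer look.

\section{Introduction}
Differential privacy (DP) requires that every use of the confidential data be accounted for \citep{dmns}. Statistical practice often falls short of this. Some population totals in the 2020 U.S. Census were published exactly \citep{bgm}. Variances and tuning parameters are commonly computed from the data and then treated as constants. Quantities exempted in this way are called invariants, and the guarantee is said to hold subject to them.

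\citet{dd} meet this problem in small area estimation. They show that a draw from the Fay-Herriot posterior is a Gaussian mechanism when the variance components are known, and hence satisfies zero-concentrated differential privacy (zCDP). In their applications the components are estimated and declared invariant. They suggest that the resulting leakage might be small, and they leave open whether a guarantee restricted in this way is still meaningful.

Their setting has two features that make a favorable answer plausible. The invariant is short compared with the microdata. The mechanism is also private on \emph{all} databases once the plugged-in value is frozen. One might expect the worst outcome to be the disclosure of the invariant in addition to the usual privacy loss.

We show that this expectation is false in general, and we determine the correct order of the leakage. An invariant of $b$ bits can multiply the effective zCDP parameter of every respondent by a factor of order $b$. This happens even for compositions of ordinary Gaussian mechanisms, and the size of the effect depends on the number of adaptive rounds. For small $\rho$, the number of invariant bits needed to reconstruct 99\% of $n$ uniformly random responses has order
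\[
\rho^{-1}(\rho n)^{1/2},\qquad \rho^{-1}(\rho n)^{1/4},\qquad \rho^{-1}(\rho n)^{1/8},\qquad\ldots
\]
for one, two, three, and more rounds. The limit $\rho^{-1}$ is the answer for arbitrary zCDP mechanisms. If the queries are sums over respondents, order $n$ bits are needed.

The question of \citet{dd} therefore has two answers. Their form of guarantee, with a sampling variance as the invariant, can be met by a release that discloses all the microdata. Their particular mechanism is much safer than that guarantee implies, because it is linear in the responses once the variances are fixed.

Section~\ref{sec:bg} gives definitions and reviews earlier work. Section~\ref{sec:main} states the general results, and Section~\ref{sec:app} applies them to estimated variance components. Section~\ref{sec:disc} discusses their scope. The proofs are in the supplement.

\section{Background}\label{sec:bg}

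\subsection{Differential Privacy}
A database is a vector $y=(y_1,\ldots,y_n)$ of responses from a finite set. We write $d(y,y')$ for the number of positions in which two databases differ, and we call them neighbors if $d(y,y')=1$. Logarithms are natural unless a base is shown.

\begin{definition}[zCDP, \citealp{bs}]
A mechanism with output law $P_y$ satisfies $\rho$-zCDP if $D_\alpha(P_y\|P_{y'})\le\alpha\rho$ for all neighbors $y,y'$ and all $\alpha>1$. Here $D_\alpha$ is the R\'enyi divergence.
\end{definition}

The sensitivity of a vector-valued query is the largest Euclidean distance between its values on neighbors. Adding standard normal noise to a query of sensitivity $\sqrt{2\rho}$ gives $\rho$-zCDP. The parameters add under adaptive composition, and databases at distance $k$ satisfy the definition with $k^2\rho$ in place of $\rho$ \citep{bs}.

\begin{definition}[Gaussian mechanisms with several rounds]
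A \emph{$T$-round Gaussian mechanism with budget $\rho$} releases
\[
M_j=\phi_j(y;M_1,\ldots,M_{j-1})+Z_j,\qquad j=1,\ldots,T,
\]
where the $Z_j$ are independent standard normal vectors of any finite dimensions. For all values of the earlier outputs, $\phi_j$ has sensitivity at most $\sqrt{2\rho_j}$, and $\sum_j\rho_j\le\rho$. The mechanism is \emph{additive} if each query has the form $\sum_r u_{jr}(y_r)$, where the functions $u_{jr}$ may depend on the earlier outputs.
\end{definition}

Noisy tabulations, noisy totals with public weights, and full-batch noisy gradient descent are additive.

\subsection{Differential Privacy and Invariants}
\citet{km} showed that exact releases can weaken the protection given by a later private release. Formal treatments of invariants include \citet{ggy}, \citet{ca}, and \citet{bgm}. \citet{lr} construct mechanisms that respect linear invariants. These papers define guarantees for a given invariant or design mechanisms around it. We ask how large the leakage can be as a function of the length of the invariant.

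The closest results come from adaptive data analysis. Without an invariant, a $\rho$-zCDP mechanism reveals at most $\rho n$ nats about independent responses \citep{bs}. For pure $\varepsilon$-DP and i.i.d.\ responses, the max-information bounds of \citet{dfhprr} imply that a $b$-bit invariant raises the leakage only to $O(\varepsilon^2n+b)$.

\citet{rrst} discovered that approximate DP behaves differently. Given the syndrome of the database in an error-correcting code, of length $O(\varepsilon^{-1}\log(1/\delta)\log n)$, an $(\varepsilon,\delta)$-DP algorithm can output the whole database. Their algorithm uses the allowance $\delta$ for unbounded privacy loss and does not satisfy zCDP. They also prove a max-information bound for approximate DP. For i.i.d.\ responses it gives the upper bound in Theorem~\ref{thm:main}(iii) below, up to a logarithmic factor.

Our attack builds on their idea that a short statistic can isolate the database from its competitors. It uses only Gaussian mechanisms, and the length of its invariant need not grow with $n$. To our knowledge, both the lower bound for zCDP and the matching bounds for each number of rounds are new.

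\subsection{The Fay-Herriot Model}\label{sec:fh}
In the model of \citet{fh}, area $i$ has a direct estimate $\hat y_i\mid\theta_i\sim N(\theta_i,\sigma_{y_i}^2)$, and $\theta_i\sim N(x_i^T\beta,\sigma_v^2)$. We take $\hat y_i$ to be the weighted mean of the binary responses in the area. Assume a flat prior on $\beta$ and a design matrix of full column rank. For given positive variance components, the posterior of $\theta_i$ is
\begin{equation}\label{eq:fh}
N\Big(\sum_k c_{ik}\hat y_k,\ \sigma_i^2\Big),
\end{equation}
where $c_{ik}$ and $\sigma_i^2$ depend only on the covariates and the variance components. The mechanism of \citet{dd} releases an independent draw $\tilde\theta_i$ from \eqref{eq:fh} for each area.

\section{Privacy Guarantees}\label{sec:main}

The upper bounds rest on two assumptions:
\begin{enumerate}
\item The responses $Y_1,\ldots,Y_n$ are independent given the attacker's prior knowledge. They need not be identically distributed.
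\item The invariant takes at most $2^b$ values, for an integer $b\ge1$.
\end{enumerate}

\subsection{Setup and Mechanism Description}

\begin{definition}[Plug-in release]
A \emph{$b$-bit plug-in release} consists of a statistic $V=V(y)$ with at most $2^b$ values and a mechanism $\mathcal M_v$ for each value $v$. Its output is $M=\mathcal M_{V(y)}(y)$. We call the $\mathcal M_v$ the \emph{frozen mechanisms}. Each is defined on all databases. The \emph{leakage} is the mutual information $I(Y;V,M)$.
\end{definition}

There are three natural readings of ``$\rho$-zCDP subject to $V$''. The weakest, described by \citet{dd}, compares only neighbors with the same value of $V$. On this reading a parity bit already permits publication of binary data, since no neighbors share its value. The second reading follows \citet{bgm}. It compares all pairs with the same value of $V$ and allows a divergence of $\alpha\rho\,d(y,y')^2$. The strongest requires every frozen mechanism to be $\rho$-zCDP on all databases. We use the strongest, so our attacks apply under all three.

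Leakage limits inference about individuals, because independence gives $\sum_r I(Y_r;V,M)\le I(Y;V,M)$. Our upper bounds also cover an attacker who knows every response outside a given group. It suffices to condition on those responses and let $n$ be the size of the group.

\subsection{The Worst-Case Leakage}

We write $A\asymp A'$ if the ratio lies between two positive absolute constants.

\begin{theorem}[Leakage of a plug-in release]\label{thm:main}
Let $n,b,T\ge1$ be integers and let $1/n\le\rho\le1$. Take the supremum of the leakage over independent binary responses and over $b$-bit plug-in releases whose frozen mechanisms belong to a given class.
\begin{enumerate}
\item[(i)] For additive Gaussian mechanisms with budget $\rho$ and any number of rounds,
\[ \sup I(Y;V,M)\asymp\min\{n,\ \rho n+b\}. \]
\item[(ii)] For $T$-round Gaussian mechanisms with budget $\rho$,
\[ \sup I(Y;V,M)\asymp\min\big\{n,\ \rho n+b\,(\rho n)^{1-2^{-T}}\big\}. \]
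\item[(iii)] For all $\rho$-zCDP mechanisms,
\[ \sup I(Y;V,M)\asymp\min\{n,\ b\,\rho n\}. \]
\end{enumerate}
The constants do not depend on $T$. The lower bounds hold for uniform responses. Without the cap at $n$, the upper bounds hold for independent responses from any finite set.
\end{theorem}
\begin{proof}
See Sections~\ref{s:add}--\ref{s:rounds} for the upper bounds and Section~\ref{s:lower} for the lower bounds.
\end{proof}

The upper bound in (ii) follows the information per respondent about a random group of $t$ respondents when all others are known. We show that after a Gaussian round, this quantity for groups of size about $\rho t^2$ is controlled by its earlier value for groups of size $t$. Each round can thus square $\rho t$, which accounts for the exponent $2^{-T}$.

\begin{remark}[Finer accounting does not help]
The frozen mechanisms in (i) and (ii) all satisfy $\sqrt{2\rho}$-Gaussian DP \citep{drs}. The rate in (iii) is already attained in (ii) once $2^{2^T}\ge\rho n$. The safe and the unsafe classes therefore obey the same curve of $(\varepsilon,\delta)$ guarantees.
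\end{remark}

For additive mechanisms the bound has small explicit constants.

\begin{proposition}[Additive queries]\label{prop:add}
Suppose the responses are independent and the frozen mechanisms are additive Gaussian mechanisms. Let
\[
\rho^{(r)}=\frac12\sum_j\max_{a,a'}\|u_{jr}(a)-u_{jr}(a')\|^2
\]
be the budget spent on respondent $r$ in the realized run. Then $I(Y;V,M)\le2H(V)+2\sum_r\E\rho^{(r)}$, where $H$ denotes entropy. For binary responses,
\begin{equation}\label{eq:add}
I(Y;V,M)\le 2H(V)+\frac12\sum_r\E\rho^{(r)}.
\end{equation}
\end{proposition}
\begin{proof}
See Section~\ref{s:add}.
\end{proof}

\subsection{Reconstruction from a Short Invariant}

The lower bounds come from an attack that works for every database. Randomized response with parameter $\gamma$ flips each binary response independently with probability $1/(1+e^\gamma)$. A \emph{seeded} release may depend on a public random seed drawn independently of the data. It must belong to the stated class for every value of the seed.

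\begin{theorem}[Simulating a weaker guarantee]\label{thm:attack}
Let $n,b,T\ge1$ be integers and let $1/n\le\rho\le1$.
\begin{enumerate}
\item[(i)] Put $F=\lceil(\rho n)^{2^{-T}}\rceil$ and $\gamma=\frac1{16}\sqrt{\rho b/F}$. There is a seeded $b$-bit plug-in release of $T$-round Gaussian mechanisms with budget $\rho$, together with a decoder, that has the following property. For every $y\in\{0,1\}^n$, the law of the decoded output is within total variation distance $5e^{-b/6}$ of randomized response on $y$ with parameter $\gamma$.
\item[(ii)] If the number of rounds is unrestricted, the same holds for any pure $\gamma$-DP mechanism with finitely many outputs and $0<\gamma\le\frac1{16}\sqrt{\rho b}$, in place of randomized response.
\end{enumerate}
The law is taken over the seed and the noise. The decoder uses only the seed and the last output $M_T$, so the invariant need not be published.
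\end{theorem}
\begin{proof}
See Section~\ref{s:attack}.
\end{proof}

The seed turns randomized response into a race among its possible outputs, and the invariant is a short hash of the winner. Among the candidates with that hash, the winner has a large lead. A longer hash of the winner is then stable under changes to the data and can be released with a small budget. This removes more competitors and increases the lead again. The budgets of successive rounds form a geometric series.

\begin{corollary}[Reconstruction thresholds]\label{cor:threshold}
There is an absolute constant $c_0>0$ such that the following holds for $1/n\le\rho\le c_0$. Let $b^*$ be the smallest $b$ for which some plug-in release allows 99\% of $n$ uniform binary responses to be recovered with probability at least $1/2$. For the three classes of Theorem~\ref{thm:main}, respectively,
\[
b^*\asymp n,\qquad b^*\asymp\rho^{-1}(\rho n)^{2^{-T}},\qquad b^*\asymp\rho^{-1}.
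\]
\end{corollary}
\begin{proof}
See Section~\ref{s:lower}.
\end{proof}

\begin{remark}[The second reading]\label{rem:second}
Suppose only that $D_\alpha(P_y\|P_{y'})\le\alpha\rho\,d(y,y')^2$ whenever $V(y)=V(y')$. For independent responses and $\rho\le1$, the leakage is then at most $b+3n\sqrt{\rho b}$ (Section~\ref{s:rounds}). The reconstruction threshold therefore has order $1/\rho$ under this reading too.
\end{remark}

\section{Applications}\label{sec:app}

\subsection{The Sampling Variance as an Invariant}

The invariant in Theorem~\ref{thm:attack} is designed for the attack. An ordinary variance estimate can play the same role at the cost of two logarithmic factors. Consider one area with binary responses and public weights $w_1,\ldots,w_n$. The linearization variance estimate of the weighted mean is
\[
\hat\sigma^2(y)=\frac{\sum_r w_r^2(y_r-\hat y)^2}{(\sum_r w_r)^2},\qquad
\hat y=\frac{\sum_r w_ry_r}{\sum_r w_r}.
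\]
It lies in $[0,1)$.

\begin{theorem}[Reconstruction subject to a variance invariant]\label{thm:var}
Let $n\ge3$ and $0<\rho\le1$, and suppose $b=\lceil512\rho^{-1}\log^2n\rceil$ is at most $n$. Let the weights be independent, with densities on $(0,n]$ bounded by one. Let $V$ consist of the first
\[ B=4b+4\lceil\log_2(5n^2)\rceil \]
binary digits of $\hat\sigma^2$. There is a seeded plug-in release with this invariant whose frozen mechanisms are Gaussian, with $\lceil\log_2\log_2n\rceil$ rounds and budget $\rho$, and whose output allows any given $y\in\{0,1\}^n$ to be recovered exactly with probability at least $1-1/n$. The probability is over the weights, the seed, and the noise.
\end{theorem}
\begin{proof}
See Section~\ref{s:var}.
\end{proof}

For fixed $\rho$ and growing $n$, this invariant alone carries a vanishing number of bits per respondent. Nevertheless, a guarantee subject to it does not exclude disclosure of all the responses.

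\subsection{The Fay-Herriot Draw with Estimated Variances}

Let $n_k$ be the sample size in area $k$, and let $\Delta_k$ be its largest weight divided by its total weight. For a value $v$ of the variance components, put
\[
\rho_k(v)=\frac{\Delta_k^2}{2}\sum_i\frac{c_{ik}(v)^2}{\sigma_i^2(v)}.
\]
In the intercept-only model, $\max_k\rho_k(v)$ is the joint guarantee of \citet{dd}.

\begin{corollary}[Rounded variance components]\label{cor:fh}
In the setting of Section~\ref{sec:fh}, suppose the binary responses are independent and the weights and covariates are fixed and public. Let each sampling variance be estimated from the responses of its own area. Let the model variance be estimated by any deterministic method. Round each estimate to a public grid of $2^B$ positive values, and draw from \eqref{eq:fh} using the vector $V$ of rounded values. Then the responses $Y^{[k]}$ of area $k$ satisfy
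\[
I\big(Y^{[k]};V,\tilde\theta\ \big|\ \text{all other responses}\big)\le 4B\log2+\tfrac12\,n_k\,\E\rho_k(V).
\]
\end{corollary}
\begin{proof}
See Section~\ref{s:add}.
\end{proof}

The corollary allows covariates, unequal sampling variances, restricted maximum likelihood estimation, and publication of the rounded variances. Estimating the variances adds at most $4B\log2/n_k$ nats per respondent to the bound, on average within the area.

\section{Discussion and Conclusions}\label{sec:disc}

A zCDP parameter and a list of invariants say too little about the leakage of a release. For additive Gaussian mechanisms the two costs add. For general mechanisms they can multiply, and nonlinear Gaussian mechanisms move from one behavior to the other as the number of rounds grows. An agency that relies on invariants should therefore also state their precision and the form of its queries.

The results have several limits. First, mutual information under independent responses is an aggregate measure and is weaker than DP. No bound for each respondent can follow from the length of an invariant, since the invariant could be one person's response. In particular, Corollary~\ref{cor:fh} is not an unconditional DP guarantee, and it does not cover confidential weights.

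Second, the attacks use specially designed queries of exponential dimension, and their constants are large. They show what a guarantee fails to exclude. They do not show that any existing release is vulnerable. Theorem~\ref{thm:var} requires far more respondents than a typical small area has, and more digits than standard arithmetic retains.

Third, under the second reading of an invariant we have determined the reconstruction threshold but not the order of the leakage below it. That order remains open, as does the worst case for mechanisms that run in polynomial time.

\clearpage
\appendix
\setcounter{section}{0}\setcounter{equation}{0}\setcounter{lemma}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\begin{center}\Large\bfseries Supplement to ``The Price of an Invariant''\end{center}

\section{Proofs}

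Let $\mu=\mu_1\otimes\cdots\otimes\mu_n$ be the law of $Y$. We may assume it has full support. For a law $\pi$ on databases and a set $S$ of positions, let $\pi^S$ be the law obtained by replacing the responses in $S$ with fresh independent draws from the $\mu_r$. We use five standard facts; see \citet[Chapters 4 and 6]{blm}.

\begin{enumerate}
\item[(F1)] For probability measures $\pi,\pi'$ and a function $U$, $\E_\pi U\le\KL(\pi\|\pi')+\log\E_{\pi'}e^U$.
\item[(F2)] For any input law and any $Q$, $I(Y;M)\le\E\,\KL(P_Y\|Q)$. Equality holds when $Q$ is the law of $M$. In particular, $I(Y;M)\le\max_{y,y'}\KL(P_y\|P_{y'})$, with the maximum over the support of $Y$.
\item[(F3)] (Subadditivity of entropy.) $\KL(\pi\|\mu)\le\sum_r\KL(\pi\|\pi^{\{r\}})$.
\item[(F4)] (Modified logarithmic Sobolev inequality.) If $\pi\propto e^U\mu$, then
\[ \KL(\pi\|\mu)\le\sum_r\E\big(U(Y)-U(Y^{(r)})\big)_+^2. \]
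Here $Y\sim\pi$, and $Y^{(r)}$ is $Y$ with position $r$ replaced by an independent draw from $\mu_r$.
\item[(F5)] (Bounded differences.) Let $g$ be a function of $t$ independent variables that changes by at most $a>0$ when one of them changes. Then $\E e^{s(g-\E g)}\le e^{s^2ta^2/8}$ for all real $s$. Averaging over $s\sim N(0,2/(ta^2))$ gives $\E\exp\{(g-\E g)^2/(ta^2)\}\le\sqrt2$.
\end{enumerate}
We also use $H(V)\le b$ throughout.

\subsection{Proof of Proposition~\ref{prop:add} and Corollary~\ref{cor:fh}}\label{s:add}

The argument is a symmetrization. Subtracting from $M_j$ a function of $V$ and the earlier outputs does not change the information released. We may therefore center each $u_{jr}$ at one of its values, which gives $\sum_j\|u_{jr}(Y_r)\|^2\le2\rho^{(r)}$. For binary responses we center at the midpoint of the two values, and the sum equals $\rho^{(r)}/2$.

Fix a set $S$ of positions. Given $Y_{S^c}$, $V$, and the earlier outputs, apply (F2) to $M_j$ with $Q=N(2\sum_{r\notin S}u_{jr}(Y_r),I)$. The chain rule gives
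\[
I(Y_S;V,M\mid Y_{S^c})\le H(V)+\frac12\sum_j\E\Big\|\sum_{r\in S}u_{jr}(Y_r)-\sum_{r\notin S}u_{jr}(Y_r)\Big\|^2.
\]
Now average over a uniformly random subset $S$, independent of the run. The cross terms vanish, so the right side averages to $H(V)+\frac12\sum_{j,r}\E\|u_{jr}(Y_r)\|^2$. Since $Y_S$ and $Y_{S^c}$ are independent,
\[
I(Y;V,M)\le I(Y_S;V,M\mid Y_{S^c})+I(Y_{S^c};V,M\mid Y_S).
\]
The two terms have the same average. This proves the proposition and the upper bound in Theorem~\ref{thm:main}(i). The cap at $n$ in all parts of that theorem follows from $H(Y)\le n$.

For Corollary~\ref{cor:fh}, condition on the responses outside area $k$. Only two components of $V$ can still vary, so its entropy is at most $2B\log2$. Dividing each draw $\tilde\theta_i$ by $\sigma_i(v)$ gives a one-round additive Gaussian mechanism. A response in area $k$ moves its mean by a vector of squared length at most $\Delta_k^2\sum_ic_{ik}^2/\sigma_i^2$. Hence $\rho^{(r)}\le\rho_k(V)$. Apply \eqref{eq:add} and average over the other responses. \qed

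\subsection{The Upper Bound in Theorem~\ref{thm:main}(iii)}\label{s:zcdp}

Fix a $\rho$-zCDP mechanism with output laws $P_y$, and let $\bar P=\sum_y\mu(y)P_y$. These laws are mutually absolutely continuous. Put $f_m(y)=(dP_y/d\bar P)(m)$ and $i(y,m)=\log f_m(y)$. Then $0<f_m(y)\le1/\mu(y)$ and $\E_\mu f_m=1$ for almost every $m$. Let $J$ be the joint law of $Y\sim\mu$ and the output.

\begin{lemma}\label{lem:mgf}
If $1/n\le\rho\le1$ and $\lambda=1/(128\rho n)$, then $\log\E_Je^{\lambda i}\le1$.
\end{lemma}
\begin{proof}
Let $\psi(s)=\log\E_Je^{si}$ and $dJ_\lambda=e^{\lambda i-\psi(\lambda)}dJ$. Jensen's inequality under $\mu\otimes\bar P$ gives $\psi(\lambda)\ge0$. Hence
\[ \KL(J_\lambda\|J)=\lambda\psi'(\lambda)-\psi(\lambda)\le\lambda\psi'(\lambda). \]

Under $J_\lambda$, the law of $Y$ given the output $m$ is $\pi_m\propto f_m^{1+\lambda}\mu$. The function $\psi_m(s)=\log\E_\mu f_m^{1+s}$ is convex and vanishes at zero. Therefore
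\[
\KL(\pi_m\|\mu)=(1+\lambda)\psi_m'(\lambda)-\psi_m(\lambda)\ge\psi_m'(\lambda)=\E_{\pi_m}i(Y,m).
\]
Apply (F4), average over $m$ under $J_\lambda$, and use $1+\lambda\le2$. This gives
\begin{equation}\label{eq:lsi}
\psi'(\lambda)\le4\sum_r\E_{J_\lambda\otimes\mu_r}(L_r)_+^2,\qquad L_r=i(Y,M)-i(Y^{(r)},M).
\end{equation}

Under $J\otimes\mu_r$, and given the two databases, $L_r$ is the privacy loss between databases at distance at most one. The definition of zCDP gives $\E e^{sL_r}\le e^{s(s+1)\rho}$ for $s>0$. Thus $\Pr(L_r>\rho+x)\le e^{-x^2/(4\rho)}$ for $x\ge0$, and so $\E\exp\{(L_r-\rho)_+^2/(8\rho)\}\le2$. By (F1),
\[
\E_{J_\lambda\otimes\mu_r}(L_r)_+^2\le2\rho^2+16\rho\{\lambda\psi'(\lambda)+\log2\}.
\]
Substituting in \eqref{eq:lsi} gives $\psi'(\lambda)\le53\rho n+\psi'(\lambda)/2$. By convexity, $\psi(\lambda)\le\lambda\psi'(\lambda)\le106/128$.
\end{proof}

Apply the lemma to the frozen mechanism $\mathcal M_v$, where $p_v=\Pr(V=v)>0$. Conditioning $J$ on $V(Y)=v$ gives the law of the actual release given $V=v$. This law has relative entropy $\log(1/p_v)$ from $J$. By (F2) and (F1),
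\[
I(Y;M\mid V=v)\le\E_J[\,i\mid V=v]\le128\rho n\{\log(1/p_v)+1\}.
\]
Averaging over $v$ yields
\begin{equation}\label{eq:zcdp}
I(Y;V,M)\le b+128\rho n(b+1)\le257\,b\rho n.
\end{equation}
This is the required bound. \qed

\subsection{The Upper Bound in Theorem~\ref{thm:main}(ii)}\label{s:rounds}

\subsubsection{Information about a random group}

Let $O_j=(V,M_1,\ldots,M_j)$, with $O_0=V$. Let $I_j(t)$ be the average of $I(Y_S;O_j\mid Y_{S^c})$ over all sets $S$ of size $t$, and put $c_j(t)=I_j(t)/t$.

By independence, adding a position $r$ to $S$ increases this conditional information by
\[ I\big(Y_r;\,O_j,Y_{(S\cup\{r\})^c}\big). \]
This increment is nonincreasing in $S$. Hence $I_j$ is concave, and $I_j(0)=0$. It follows that
\begin{equation}\label{eq:concave}
c_j \text{ is nonincreasing},\qquad I_j(t+1)-I_j(t)\le c_j(t).
\end{equation}

This holds for any output and proves Remark~\ref{rem:second}. In that setting, (F2) bounds the information about a group of size $t$ by $b+\rho t^2$. The leakage is thus at most $n(b/t+\rho t)$ for every $t\le n$. Take $t=\min\{n,\lceil\sqrt{b/\rho}\rceil\}$.

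\subsubsection{The effect of one round}

The first lemma is the only place where the noise must be Gaussian. Related regularity properties of Gaussian mixtures are used by \citet{pw}.

\begin{lemma}\label{lem:lip}
Let $Q$ be a finite mixture of normal laws with identity covariance, and let $G(x)=\KL(N(x,I)\|Q)$. Then $\sqrt{2G}$ is $1$-Lipschitz.
\end{lemma}
\begin{proof}
If $q$ is the density of $Q$, then $\log q(z)+\|z\|^2/2$ is convex. Up to a constant, $G(x)=-\E\log q(x+Z)$, so $\nabla^2G\preceq I$. Hence
\[ 0\le G(x-\nabla G(x))\le G(x)-\tfrac12\|\nabla G(x)\|^2. \]
Thus $\sqrt{2G+a}$ has gradient of norm at most one for every $a>0$. Let $a\to0$.
\end{proof}

The division of the budget among the rounds may depend on $V$. We write $\bar\rho_j=\E\rho_j$, so that $\sum_j\bar\rho_j\le\rho$.

\begin{lemma}[One round]\label{lem:round}
Let $0<\delta<1$, and let $1\le t<N\le n$ be integers with $t\le\delta N$ and $\rho t^2\le\delta^2N$. Then
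\[ c_j(N)\le(1+4\delta)\,c_{j-1}(t)+4\bar\rho_j. \]
\end{lemma}
\begin{proof}
Fix sets $S\subset U$ of sizes $t$ and $N$, and condition on $(Y_{U^c},O_{j-1})$. Let $\nu$ be the conditional law of $Y_U$. In this proof $\mu$ denotes the product law on $U$. Round $j$ is now a fixed channel $y\mapsto\phi(y)+Z$ with sensitivity at most $\sqrt{2\rho_j}$. Write $\mathcal I(\pi)$ for its mutual information under an input law $\pi$.

Put $K_S=\KL(\nu\|\nu^S)$. The chain rule gives
\begin{equation}\label{eq:chain}
\KL(\nu\|\mu)=K_S+\KL(\nu^S\|\mu),\qquad \KL(\nu^S\|\nu^{S\cup\{r\}})=K_{S\cup\{r\}}-K_S.
\end{equation}
Averaging over the conditioning and using independence gives
\begin{equation}\label{eq:avg}
\E K_S=I(Y_S;O_{j-1}\mid Y_{S^c}),\qquad
\E\{\KL(\nu\|\mu)+\mathcal I(\nu)\}=I(Y_U;O_j\mid Y_{U^c}).
\end{equation}

\emph{The channel under $\nu^S$.} For any input law $\pi$, let $\pi_m$ be the posterior given the output $m$. By (F3) and (F2),
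\begin{align*}
\KL(\pi\|\mu)+\mathcal I(\pi)
&=\E\,\KL(\pi_m\|\mu)\le\sum_{r\in U}\E\,\KL(\pi_m\|\pi_m^{\{r\}})\\
&=\sum_{r\in U}\big\{\KL(\pi\|\pi^{\{r\}})+I_\pi(Y_r;M_j\mid Y_{U\setminus\{r\}})\big\}\\
&\le\sum_{r\in U}\KL(\pi\|\pi^{\{r\}})+N\rho_j.
\end{align*}
Taking $\pi=\nu^S$ and using \eqref{eq:chain}, we obtain
\begin{equation}\label{eq:smooth}
\KL(\nu^S\|\mu)+\mathcal I(\nu^S)\le\sum_{r\in U\setminus S}(K_{S\cup\{r\}}-K_S)+N\rho_j.
\end{equation}

\emph{Passing from $\nu^S$ to $\nu$.} Let $Q$ be the output law under $\nu^S$, and put
\[ g(y)=\KL(N(\phi(y),I)\|Q)^{1/2}. \]
By (F2), $\E_{\nu^S}g^2=\mathcal I(\nu^S)$ and $\mathcal I(\nu)\le\E_\nu g^2$. By Lemma~\ref{lem:lip}, one response changes $g$ by at most $\sqrt{\rho_j}$.

Let $\bar g$ be the average of $g$ over the positions in $S$ under $\mu$. The laws $\nu$ and $\nu^S$ agree outside $S$, so Jensen's inequality gives $\E_\nu\bar g^2\le\mathcal I(\nu^S)$. Apply (F5) under $\nu^S$, given the responses outside $S$, and then apply (F1). This gives
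\[ \E_\nu(g-\bar g)^2\le t\rho_j(K_S+1). \]
Since $g^2\le(1+\delta)\bar g^2+(2/\delta)(g-\bar g)^2$,
\begin{equation}\label{eq:transfer}
\mathcal I(\nu)\le(1+\delta)\mathcal I(\nu^S)+\frac{2t}{\delta}(\rho K_S+\rho_j).
\end{equation}

\emph{Conclusion.} Combining \eqref{eq:chain}, \eqref{eq:smooth}, and \eqref{eq:transfer} gives
\[
\KL(\nu\|\mu)+\mathcal I(\nu)\le K_S+(1+\delta)\Big\{\sum_{r\in U\setminus S}(K_{S\cup\{r\}}-K_S)+N\rho_j\Big\}+\frac{2t}{\delta}(\rho K_S+\rho_j).
\]
Average over the conditioning and over all pairs $S\subset U$. By \eqref{eq:avg} and \eqref{eq:concave}, the sum over $r$ averages to at most $Nc_{j-1}(t)$. Dividing by $N$ gives
\[
c_j(N)\le\Big(\frac tN+1+\delta+\frac{2\rho t^2}{\delta N}\Big)c_{j-1}(t)+\Big(1+\delta+\frac{2t}{\delta N}\Big)\bar\rho_j.
\]
The conditions on $t$ and $N$ complete the proof.
\end{proof}

\subsubsection{Iteration}

Let $X=(\rho n)^{2^{-T}}$. We must show that the leakage is $O(\rho n+b\rho n/X)$. If $X<64$, this follows from \eqref{eq:zcdp}. Otherwise set
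\[
x_j=4^{-j-3}X^{2^j},\qquad t_j=\lfloor x_j/\rho\rfloor,\qquad j=0,\ldots,T.
\]
Then $x_0\ge1$ and $x_j=4^{j+1}x_{j-1}^2$. Consequently $t_j\ge x_j/(2\rho)$ and $t_T\le n$. Also,
\[
\max\{t_{j-1},\,\rho t_{j-1}^2\}\le x_{j-1}^2/\rho\le4^{-j}t_j.
\]
Lemma~\ref{lem:round} therefore applies to round $j$ with $t=t_{j-1}$, $N=t_j$, and $\delta=2^{-j}$. We have $\prod_{j\ge1}(1+4\cdot2^{-j})\le e^4$ and $c_0(t_0)\le b/t_0\le128\rho b/X$. By \eqref{eq:concave},
\[
I(Y;V,M)=n\,c_T(n)\le n\,c_T(t_T)\le e^4\big(128\,b\rho n/X+4\rho n\big).
\]
This completes the upper bounds. \qed

\subsection{Proof of Theorem~\ref{thm:attack}}\label{s:attack}

\subsubsection{Lengthening a hash}

The queries below measure the lead of a winning candidate. This is the distance-to-instability idea of \citet{dl} and \citet{st}.

Let $\mathcal O$ be a finite set of candidates. Each candidate $o$ has a real score $q_o(y)$ of sensitivity at most one, which may depend on the seed. Fix an integer $F\ge1$ and a number $\gamma>0$ with $\gamma^2\le\rho b/(256F)$. Put
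\[
b_j=b\,2^jF^{2^j-1}\quad(j\ge0),\qquad
s_j=\frac{b_{j-1}}{2\gamma},\qquad \rho_j=2^{-j}\rho\quad(j\ge1).
\]
Then $b_0=b$, and
\begin{equation}\label{eq:snr}
\frac{\rho_js_j^2}{16}=\frac{2^{-j}\rho\,b_{j-1}^2}{64\gamma^2}\ge\frac{2^{2-j}F\,b_{j-1}^2}{b}=b_j.
\end{equation}

Let $h_0$ be a labeling of the candidates. For $j=1,\ldots,T$, let $h_j$ give the candidates independent uniform labels from a set of size $2^{b_j}$. These labelings are part of the seed and are independent of the scores and of $h_0$.

The frozen mechanism $\mathcal M_v$ starts with $k_0=v$. In round $j$ it forms $\mathcal A_j=\{o:h_{j-1}(o)=k_{j-1}\}$. For each possible label $k$ of $h_j$ it computes
\[
\ell_{jk}(y)=\min\Big\{s_j,\ \Big(\max_{o\in\mathcal A_j,\,h_j(o)=k}q_o(y)-\max_{o\in\mathcal A_j,\,h_j(o)\ne k}q_o(y)\Big)_+\Big\}.
\]
We set $\ell_{jk}=0$ if the first maximum is over an empty set, and $\ell_{jk}=s_j$ if only the second is. The mechanism releases
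\[ M_j=\tfrac12\sqrt{\rho_j}\,\big(\ell_{jk}(y)\big)_k+Z_j \]
and lets $k_j$ be the index of the largest coordinate of $M_j$.

Each $\ell_{jk}$ has sensitivity at most two. On any database, at most one coordinate is nonzero. The query therefore has sensitivity at most $\frac12\sqrt{\rho_j}\cdot2\sqrt2=\sqrt{2\rho_j}$. Thus $\mathcal M_v$ is a $T$-round Gaussian mechanism with budget $\rho$, for every $v$ and every seed.

Fix a database $y$ whose highest score is almost surely attained by a unique candidate $W$. Call $o\ne W$ an \emph{$s$-rival} if $q_o(y)>q_W(y)-s$.

\begin{lemma}\label{lem:hash}
Suppose the expected number of $s$-rivals is at most $e^{\gamma s}$ for every $s>0$. Suppose also that, given the scores, each $s_1$-rival $o$ satisfies $\Pr\{h_0(o)=h_0(W)\}\le2^{-b}$. If $\mathcal M_v$ is run on $y$ with $v=h_0(W)$, then
\[ \Pr\{k_T\ne h_T(W)\}\le4e^{-b/6}. \]
\end{lemma}
\begin{proof}
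Define two bad events for each round $j$. The first is that some $s_j$-rival has the same $h_{j-1}$-label as $W$. Its probability is at most
\[ e^{\gamma s_j}2^{-b_{j-1}}=(\sqrt e/2)^{b_{j-1}}\le e^{-b_{j-1}/6}. \]
The second is that $Z_{jk}-Z_{j,h_j(W)}\ge\frac12\sqrt{\rho_j}\,s_j$ for some $k$. By \eqref{eq:snr}, its probability is at most
\[ 2^{b_j}e^{-\rho_js_j^2/16}\le(2/e)^{b_j}\le e^{-b_j/6}. \]

Suppose $k_{j-1}=h_{j-1}(W)$ and neither event occurs. Then $W\in\mathcal A_j$, and it leads every other member of $\mathcal A_j$ by at least $s_j$. Hence $\ell_{jk}(y)$ equals $s_j$ for $k=h_j(W)$ and zero otherwise. It follows that $k_j=h_j(W)$.

By induction, the failure probability is at most $2\sum_{j\ge0}e^{-b_j/6}$. Since $b_j\ge(j+1)b$, this is at most $4e^{-b/6}$ when $e^{-b/6}\le1/2$. In the other case the claim is trivial.
\end{proof}

\subsubsection{The race}

We represent the target mechanism by an exponential race, as in \citet{leg}. The final decoding step follows the matching argument of \citet{la}.

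Let $R_y$ be the output law of a pure $\gamma$-DP mechanism on a finite set $\mathcal O$. All the $R_y$ have the same support, which we take to be $\mathcal O$. Include in the seed independent standard exponential variables $E_o$, and put
\[
\tau_o(y)=E_o/R_y(o),\qquad q_o(y)=-\gamma^{-1}\log\tau_o(y).
\]
Pure DP says that these scores have sensitivity at most one. Let $W$ be the winner, with ties broken by a fixed order. Let $h_0$ be an independent uniform labeling with $2^b$ labels, and define $V(y)=h_0(W)$.

For fixed $y$, the $\tau_o$ are independent exponential variables with rates $R_y(o)$. Hence $W\sim R_y$, and $\tau_W$ is standard exponential and independent of $W$. Given $(W,\tau_W)$, the differences $\tau_o-\tau_W$ for $o\ne W$ are again exponential with rates $R_y(o)$.

An $s$-rival satisfies $\tau_o-\tau_W<(e^{\gamma s}-1)\tau_W$. The expected number of $s$-rivals is thus at most $(e^{\gamma s}-1)\E\tau_W\le e^{\gamma s}$, and Lemma~\ref{lem:hash} applies.

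The decoder returns the candidate with the smallest $E_o$ among those with $h_T(o)=k_T$. If there is none, it returns a fixed candidate. It suffices to show that it returns $W$ except with probability $5e^{-b/6}$.

For part (ii), take $F=1$ and choose $T$ so large that $|\mathcal O|2^{-b_T}\le e^{-b/6}$. Except with this probability, $W$ is the only candidate with its $h_T$-label. Together with Lemma~\ref{lem:hash}, this proves (ii).

For part (i), let $R$ be randomized response and put $\vartheta=\tanh(\gamma/2)$. Given $(W,\tau_W)$, each $E_o$ with $o\ne W$ is a standard exponential variable plus a nonnegative shift. It is smaller than $E_W=\tau_WR_y(W)$ with probability at most $\tau_WR_y(W)$. The expected number of such candidates is therefore at most
\[
2^n\sum_oR_y(o)^2=(1+\vartheta^2)^n\le e^{n\gamma^2/4}.
\]
Since $F^{2^T}\ge\rho n$, we have $n\gamma^2\le bF^{2^T-1}\le b_T$. One of these candidates shares the $h_T$-label of $W$ with probability at most $e^{b_T/4}2^{-b_T}\le e^{-b/6}$. Together with Lemma~\ref{lem:hash}, this proves (i). \qed

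\subsection{The Lower Bounds in Theorem~\ref{thm:main} and Corollary~\ref{cor:threshold}}\label{s:lower}

Let $Y$ be uniform on $\{0,1\}^n$. Suppose a guess based on the release agrees with $Y$ in at least $n(1/2+a)$ positions with probability at least $1/2$, where $a>0$. A guess independent of $Y$ does so with probability at most $e^{-2na^2}$. Data processing for this event gives
\begin{equation}\label{eq:fano}
I(Y;V,M)\ge na^2-\log2.
\end{equation}

Releasing $\sqrt{2\rho}\,Y_r+Z_r$ for every $r$ is a one-round additive mechanism with budget $\rho$. Thresholding recovers each response with probability $1/2+\Omega(\sqrt\rho)$. By Pinsker's inequality the leakage is $\Omega(\rho n)$. Taking $V$ to be the first $\min\{b,n\}$ responses gives leakage $\min\{b,n\}\log2$. These two examples prove the lower bound in (i). The first belongs to all three classes.

For (ii), take $\gamma$ from Theorem~\ref{thm:attack}(i) and put $\vartheta=\tanh(\gamma/2)$. Then
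\[ n\vartheta^2\asymp\min\{n,\ b(\rho n)^{1-2^{-T}}\}. \]
If $b<20$ or $n\vartheta^2<32$, this is $O(\rho n)$ and the first example suffices. Otherwise, by Hoeffding's inequality, randomized response agrees with $Y$ in at least $n(1/2+\vartheta/4)$ positions except with probability $e^{-4}$. The decoded output does so with probability at least $1-e^{-4}-5e^{-20/6}>1/2$. Fix a seed for which this probability, averaged over $Y$, is at least $1/2$. By \eqref{eq:fano}, the leakage is at least
\[ n\vartheta^2/16-\log2\ge n\vartheta^2/32. \]
Together with the first example, this proves (ii). Part (iii) follows by choosing $T$ with $(\rho n)^{2^{-T}}\le2$.

For Corollary~\ref{cor:threshold}, apply \eqref{eq:fano} with $a=0.49$. Since $n\ge1/c_0$, reconstruction requires leakage at least $n/5$ when $c_0$ is small. For small $c_0$, the terms of order $\rho n$ in Theorem~\ref{thm:main} account for less than half of this. The three lower bounds on $b^*$ follow.

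Conversely, $b=n$ suffices in the first class. For the other two, take
\[ b=\lceil256F\rho^{-1}\log^2 1000\rceil \]
in Theorem~\ref{thm:attack}(i), with $T$ chosen so that $F\le2$ for the third class. Randomized response then flips each response with probability at most $1/1000$. By Markov's inequality, it flips more than 1\% of them with probability at most $1/10$. Add the error $5e^{-b/6}$ and fix a good seed. \qed

\subsection{Proof of Theorem~\ref{thm:var}}\label{s:var}

\begin{lemma}[The variance as a hash]\label{lem:collision}
Under the assumptions of Theorem~\ref{thm:var}, let $y,o\in\{0,1\}^n$, where $o$ is neither $y$ nor its complement. Then $\Pr\{V(o)=V(y)\}\le2^{-b}$ over the weights.
\end{lemma}
\begin{proof}
For $a\in\{0,1\}$, let $A_a=\sum_{r:y_r=a}w_r$ and $C_a=\sum_{r:y_r=a}w_r^2$. Then
\[
\Big(\sum_rw_r\Big)^4\hat\sigma^2(y)=C_1A_0^2+C_0A_1^2=:p_y(w).
\]
This polynomial is homogeneous of degree four and has degree at most two in each weight. For $r\ne r'$, the coefficient of $w_r^2w_{r'}^2$ is $2$ if $y_r\ne y_{r'}$ and $0$ otherwise.

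Choose $r$ with $o_r=y_r$ and $r'$ with $o_{r'}\ne y_{r'}$. In $p=p_y-p_o$, the coefficient of $w_r^2w_{r'}^2$ is $\pm2$. Thus $p$ is quadratic in $w_r$, and its leading coefficient $\kappa$ is quadratic in $w_{r'}$ with leading coefficient $\pm2$.

A real quadratic with leading coefficient $a\ne0$ has absolute value at most $u$ on a set of length at most $2\sqrt{2u/|a|}$, as one sees by completing the square. The weights are independent and their densities are bounded by one. Applying this bound first in $w_{r'}$ and then in $w_r$ gives
\[
\Pr(|p|\le u)\le\Pr(|\kappa|\le\sqrt u)+2\sqrt2\,u^{1/4}\le5u^{1/4}.
\]
If $V(o)=V(y)$, then $|p|\le n^82^{-B}$, because $\sum_rw_r\le n^2$. This has probability at most $5n^22^{-B/4}\le2^{-b}$.
\end{proof}

Use the construction of Section~\ref{s:attack} with
\[
\mathcal O=\{0,1\}^n,\qquad q_o(y)=-d(o,y),\qquad h_0=V,\qquad \gamma=\log n,\qquad F=2,
\]
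and $T=\lceil\log_2\log_2n\rceil$. The choice of $b$ gives $\gamma^2\le\rho b/(256F)$.

The winner is $y$ itself. Its $s$-rivals are the other databases at distance less than $s$, and there are at most $n^s=e^{\gamma s}$ of them. Since $s_1=b/(2\log n)\le n$, the complement of $y$ is not an $s_1$-rival. Lemmas~\ref{lem:collision} and~\ref{lem:hash} give $k_T=h_T(y)$ except with probability $4e^{-b/6}$.

Finally, $b_T\ge bn$. Another database has the same $h_T$-label as $y$ with probability at most $2^{n-bn}\le e^{-b/6}$. Returning a database with label $k_T$ therefore recovers $y$ except with probability $5e^{-b/6}\le1/n$. \qed

\end{document}
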